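# THE COST OF HYPERPARAMETER TUNING: A SHORT PROOF OF THE LOWER BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem states that, in online reinforcement learning (RL), a tuner with $T$ episodes and $M$ configurations cannot reliably match what the best configuration achieves alone in $2T/M$ episodes. We give a simpler proof. Hide one rewarding action among slightly more than $2T$, and let the hyperparameter be the starting point of an exhaustive search. Some starting point is within $2T/M$ steps of the reward, while the tuner can try fewer than half of the actions. The proof never examines how episodes are divided among configurations. It gives the original constants for every $M\ge2$ and $T\ge1$, uses the same learners for all budgets, and applies even to tuners that share data.

## 1 INTRODUCTION

*Hyperparameters* are the settings that must be chosen before a learning algorithm can run. With two candidate values for each of $m$ settings there are already $M=2^m$ configurations, and **hyperparameter optimization (HPO)** is the task of competing with the best one. In supervised learning, a single dataset serves all configurations, and the statistical overhead is logarithmic in $M$.

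For online RL, Anonymous (2027, Theorem 3.6) states that the overhead can be linear in $M$, and hence exponential in $m$. We call that work the *source paper*. Its six-step proof uses learners that idle until a timer, set according to the budget $T$, expires. It bounds the number of timers that can expire, assuming $T>M^2$ to control rounding. It then shows that success requires the right timer to expire, and averages over environments. This leads to our question:

*Can the lower bound be proved without analyzing the tuner's allocation of episodes?*

It can. In Section 3 we choose the learners so that matching the best one means finding a needle in a haystack. All that remains is to observe that an algorithm which plays $T$ actions and outputs one more has made only $T+1$ guesses. The complete proof is in Appendix A and uses no outside result.

## 2 Related work

Lower bounds for combining learners appear in the literature on *online model selection*. Agarwal et al. (2017) give two base algorithms, one with constant regret, for which every master has linear regret. Pacchiano et al. (2020) and Marinov & Zimmert (2021) establish further limits on recovering the best learner's regret rate. For HPO, Jamieson & Talwalkar (2016) bound from below the budget needed by uniform allocation.

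The closest work is the source paper, which contains the only earlier proof of this theorem that we know. Its idle learners resemble an example of Blum & Ravichandran (2024, Section 1), in which the good arm pays nothing until it has been pulled many times. The proof of their Theorem 3.1 also counts the arms that receive enough pulls. Our construction removes the need for that count.

The tools we use are classical. The difficulty of **needle-in-a-haystack search** is standard in black-box optimization (Droste et al., 2006), and Du et al. (2020) use it in RL under the name INDEX-QUERY. Fixing an algorithm's random choices and averaging over inputs is the easy direction of Yao's principle (Yao, 1977). Running the algorithm before planting the good action is also standard, and is used by Blum & Ravichandran (2024). Our learners follow the win-stay, lose-shift rule of Robbins (1952). What we add is the choice of base learners that turns the tuning theorem into this search problem.

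## 3 The Statistical Cost of HPO as a Search Problem

### 3.1 The HPO Problem in Online Reinforcement Learning

We use the setting of the source paper. For an episodic Markov decision process (MDP) $\mathcal M$, let $V^\pi_{\mathcal M}$ be the value of policy $\pi$ and $V^\star_{\mathcal M}$ the optimal value.

**Definition 3.1** (Base learner)**.** A base learner $\mathcal A_\theta$ has guarantee $\epsilon_{\mathcal M,\theta}$ if, when run alone on $\mathcal M$ for $t$ episodes, it outputs a policy $\pi$ with $V^\star_{\mathcal M}-V^\pi_{\mathcal M}\le\epsilon_{\mathcal M,\theta}(t,\delta)$ with probability at least $1-\delta$.

Our learners and MDPs are deterministic, so we take $\epsilon_{\mathcal M,\theta}(t,\delta)$ to be the actual optimality gap after $\lfloor t\rfloor$ episodes. This gap will be non-increasing in $t$.

**Definition 3.2** (Tuner)**.** A *tuner* with budget $T$ is any algorithm, possibly adaptive and randomized, that interacts with an unknown MDP for at most $T$ episodes and outputs a policy. It is *algorithm-agnostic* if it assigns each episode to a base learner, shares no data between learners, and returns the output of one of them.

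### 3.2 The Lower Bound

**Theorem 3.3** (Tuning costs a factor of order $M$)**.** *For every $M\ge2$, there are base learners $\{\mathcal A_\theta\}_{\theta\in\Theta}$ with $|\Theta|=M$ and a family of episodic MDPs with the following property. For every $T\ge1$ and every tuner with budget $T$, the family contains an MDP $\mathcal M$ on which the tuner's output $\hat\pi$ satisfies*

$$\Pr\left(V^\star_{\mathcal M}-V^{\hat\pi}_{\mathcal M}\le\min_{\theta\in\Theta}\epsilon_{\mathcal M,\theta}\left(\frac{2T}{M},\frac12\right)\right)<\frac12+\frac1M. \tag{1}$$

Restricting to algorithm-agnostic tuners gives Theorem 3.6 of the source paper.

The proof, in Appendix A, rests on two facts about $Mk$ actions of which exactly one is rewarded. First, if $M$ exhaustive searches start $k$ actions apart, one of them reaches the reward within $k-1$ episodes. Second, in the worst case a tuner finds it with probability at most $(T+1)/(Mk)$. The theorem is the case $k=\lfloor 2T/M\rfloor+1$. For general $k$, guaranteeing success probability $p$ takes at least $pMk-1$ episodes, although the best learner needs fewer than $k$.

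The same construction gives the regret bound of the source paper (Corollary 3.7), in the existential form addressed by its proof. Regret is the sum of the optimality gaps of the policies played. We write $\mathrm{Reg}_\theta(t,1/2)$ for the regret of $\mathcal A_\theta$ run alone for $\lfloor t\rfloor$ episodes.

**Corollary 3.4** (Regret)**.** *With the same learners and family, for every $T\ge1$ and every tuner that plays $T$ episodes, there is an MDP on which, with probability greater than $1/2$, the tuner's regret is at least*

$$\frac M2\min_{\theta\in\Theta}\mathrm{Reg}_\theta(2T/M,1/2). \tag{2}$$

## 4 Conclusion and Discussion

The factor $M$ has an elementary explanation: the benchmark takes the best of $M$ separate searches, while the tuner pays for every action it tries. Building the instance around this fact removes the timers, the allocation counts, the set of fully trained learners, and the condition $T>M^2$. It also shows that the worst-case cost does not depend on forbidding data sharing. Data about one block of actions does not locate the reward within another block, even when all learners can see it.

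## A Proof of Theorem 3.3

*Proof.* For $k\ge1$ and $0\le i<Mk$, let $\mathcal M_{k,i}$ have one state, horizon one, actions $0,\dots,Mk-1$, and reward $\mathbf 1\{a=i\}$ for action $a$. Learner $\theta\in\{0,\dots,M-1\}$ reads $k$ from the number of actions and starts at action $\theta k$. It plays its current action and, if the reward is $0$, moves to the next action modulo $Mk$. Its output is its current action.

Given $T$, set $k=\lfloor 2T/M\rfloor+1$, so that $Mk>2T$.

**Step 1: Some learner starts near the reward.** Write $i=\theta k+j$ with $0\le j<k$. On $\mathcal M_{k,i}$, learner $\theta$ reaches $i$ after $j\le 2T/M$ episodes and stays there. The minimum in (1) is therefore $0$, and the tuner succeeds only if it outputs the policy that always plays $i$.

**Step 2: The tuner has only $T+1$ guesses.** Fix the tuner's random choices and run it with every reward set to $0$. It plays at most $T$ actions and outputs at most one more as a deterministic policy. If $i$ is none of these, the zeros are the true rewards of $\mathcal M_{k,i}$, so this is also the tuner's run on $\mathcal M_{k,i}$, and it fails. Thus it succeeds for at most $T+1$ of the $Mk$ values of $i$. Averaging over its random choices, some $i$ has success probability at most

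$$\frac{T+1}{Mk}=\frac{T}{Mk}+\frac1{Mk}<\frac12+\frac1M. \qquad\square$$

## B Proof of Corollary 3.4

*Proof.* Use the same $k$. Every optimality gap is at most $1$, so (2) is at most $(M/2)(2T/M)=T$. Fix the tuner's random choices, including those that sample its actions. Unless $i$ is among the at most $T$ actions played in the zero-reward run, the tuner never plays $i$ on $\mathcal M_{k,i}$ and has regret $T$. Averaging gives an $i$ for which the regret is below $T$ with probability at most $T/(Mk)<1/2$. $\square$

## C Scope and Limitations

The proofs above do not depend on the following remarks.

**The obstacle is the budget.** Our learners are deterministic, so the proof gains nothing from the confidence level $1/2$ in the benchmark. With $Mk$ episodes, an algorithm-agnostic tuner succeeds with certainty by giving $k$ episodes to each learner and returning the one that earned a reward.

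Nor does the bound rely on the cost of evaluating policies. Suppose an algorithm-agnostic tuner may query the exact value of any learner's current policy for free. In Step 2, answer these queries with $0$ too. Every action played, evaluated or output is one of the $M$ starting actions or one of at most $T$ actions reached later. The bound becomes $(T+M)/(Mk)<1/2+1/k$. Hence (1) still holds whenever $k\ge M$, which includes the source paper's range $T>M^2$.

**Size of the instances.** For budget $T$ we use $Mk\le2T+M$ MDPs with $Mk$ actions each. The source paper uses $M$ MDPs with $M+1$ actions each, although its theorem restricts neither number. Some growth is needed to cover arbitrary tuners, since a deterministic one-state, one-step MDP with at most $T$ actions is solved by trying them all.

**The original construction.** In the source paper, $T>M^2$ and $L=\lfloor2T/M\rfloor$. Learner $\theta\in\{1,\dots,M\}$ uses an unrewarded action for $L$ episodes and then switches to action $\theta$. Step 6 of that proof asserts $\Pr(I\in S\mid S)=|S|/M$, where $I$ is the uniformly random rewarding action and $S$ is the set of learners given at least $L$ episodes.

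This identity can fail for adaptive tuners. Take $M\ge5$, so that $T\ge2L+1$. Run learners $1,2,\dots$ in turn for $L+1$ episodes each, and give all remaining episodes to the first one that earns a reward. Then $S=\{1\}$ exactly when $I=1$, so $\Pr(I\in S\mid S=\{1\})=1$.

The conclusion for that construction is nevertheless correct. Fix the random choices of an algorithm-agnostic tuner, and let $S_0$ be the set of learners given at least $L$ episodes in the zero-reward run. If the rewarding action $i$ is not in $S_0$, that run neither plays nor outputs $i$, so it is the true run and it fails. Since $2T<M(L+1)$ and $L\ge2M$,

$$|S_0|\le\frac TL<\frac M2+\frac{M}{2L}\le\frac M2+\frac14.$$

Averaging as in Appendix A gives (1) on the original $M$ instances as well, for algorithm-agnostic tuners and $T>M^2$.

**Worst-case nature.** Like the original theorem, ours concerns constructed learners and environments. It does not rule out cheaper tuning when the configurations have additional structure.
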